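\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ISE}{\operatorname{ISE}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ex}{\mathcal E}

\begin{document}

\title{Averaging arbitrary density estimators:\\ the ISE oracle can be attained}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $k$ density estimators computed from one sample, the ISE oracle is their linear combination with the smallest error on that very sample. We show that this random oracle can be recovered for arbitrary estimators, at every sample size, without any assumption of structure or stability. Over H\"older classes of densities bounded away from zero, with minimax risk $\rho_n$, the excess error is of order $\rho_n^{3/4}n^{-1/4}$ in root mean square for fixed $k$, and this is optimal up to a logarithm. On average over the sample size, the excess can be made negligible with respect to $\rho_n$ if and only if $k=o(n\rho_n)$.
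\end{abstract}

\section{Introduction}

Several estimators of a density can be computed from the same data, and a linear combination of them is often better than each one. The most demanding benchmark is the combination that minimizes the integrated square error (ISE) actually incurred. Its weights depend both on the unknown density and on the sample. Chernova, Lavancier and Rochet \cite{CLR}, building on \cite{LR}, proved that this oracle can be matched asymptotically for a fixed number of kernel estimators whose bandwidths are close to deterministic sequences of order $n^{-1/5}$. Their argument rests on an explicit expansion of the matrix of crossed errors.

For general estimators no such expansion exists. Aggregation theory then trains the estimators on one part of the data and fits the weights on the other (\cite{Yang,RT}), so that the estimators being combined are no longer those of the full sample. Splitting can be avoided for estimators of a known form, such as affine estimators in Gaussian regression (\cite{DS,Bellec,Peng}). Cross-validation relies on the estimators changing little when an observation is removed. Without such a property, results in classification (\cite{GNSW}) suggest that the realized error of an algorithm may not be estimable at all.

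We show here that the conclusion of \cite{CLR} does not depend on the form of the estimators. Section~\ref{sec:facts} reduces the question to estimating the projection of the density on a subspace that depends arbitrarily on the data. Section~\ref{sec:av} solves this problem with a procedure that uses the estimators as black boxes and refits them $O(n/\log n)$ times. Observations are hidden behind simulated ones, called decoys, and then restored batch by batch. Section~\ref{sec:lower} gives lower bounds. For twice differentiable densities bounded away from zero, where errors are of order $n^{-4/5}$, the optimal root mean square excess is $n^{-17/20}$ up to a logarithm. The admissible number of estimators, which \cite{CLR} suggest may grow logarithmically, is at least $o(n^{1/10}/\log n)$ at every sample size, and exactly $o(n^{1/5})$ on average over sample sizes.

That a few simulated observations cannot be detected once shuffled into a sample is the principle of sample amplification (\cite{AGSV,AGHSV}). The closest work known to us is \cite{FKMT}, where amplification serves to estimate data-dependent probabilities on a finite alphabet. A single amplification step would only provide weights for estimators computed from the altered sample. A telescoping argument carries the guarantee back to the observed one.

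\section{Some facts on the oracle}\label{sec:facts}

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$, where $f\le b$ for a known constant $b$. We write $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $\ISE(\hat f)=\Vert\hat f-f\Vert^2$. Note that $\Vert f\Vert^2\le b$. The initial estimators $\hat f_1,\dots,\hat f_k$ are any measurable maps from samples of size $n$ to $L^2$. The inequalities of Hoeffding, Efron--Stein, McDiarmid and Paley--Zygmund are used in their standard forms, see \cite{BLM}.

For $\lambda^\top\mathbf 1=1$, set $\hat f_\lambda=\sum_j\lambda_j\hat f_j$. These functions form an affine space $\mathcal A$ with direction $V=\operatorname{span}\{\hat f_j-\hat f_1\}$. As in \cite{CLR}, the oracle $\hat f^*$ minimizes $\ISE(\hat f_\lambda)=\lambda^\top\Sigma\lambda$, where $\Sigma_{ij}=\langle\hat f_i-f,\hat f_j-f\rangle$. Denoting by $P_{\mathcal A}$ and $P_V$ the orthogonal projections, we have $\hat f^*=P_{\mathcal A}f$, whether or not $\Sigma$ is invertible. By Pythagoras' theorem,
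\begin{equation}\label{eq:excess}
\ISE(P_{\mathcal A}w)-\ISE(\hat f^*)=\Vert P_V(w-f)\Vert^2,\qquad w\in L^2 .
\end{equation}
It is therefore enough to estimate $P_Vf$.

This is easy when $V$ is a fixed subspace of dimension at most $k$. Given an orthonormal basis $(e_a)$ of $V$, put $\xi_V(z)=\sum_a e_a(z)e_a$. If $Z$ has density $f$, then
\begin{equation}\label{eq:xi}
\E\,\xi_V(Z)=P_Vf,\qquad \E\Vert\xi_V(Z)-P_Vf\Vert^2\le\sum_a\int e_a^2f\le bk .
\end{equation}
The median-of-means device (see \cite{HS}) turns this into a confidence set.

\begin{lemma}\label{lem:cyl}
Let $r^2=72bk/q$. From $\ell q$ independent observations with density $f$, one can compute $\xi\in V$ such that the cylinder $\Gamma=\{w\in L^2:\Vert P_Vw-\xi\Vert\le r\}$ contains $f$ with probability at least $1-e^{-\ell/4}$. When it does, the projection $w'$ of any $w$ on $\Gamma$ satisfies
\begin{equation}\label{eq:fejer}
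\Vert w'-f\Vert^2\le\Vert w-f\Vert^2-\big(\Vert P_V(w-f)\Vert-2r\big)_+^2 .
\end{equation}
\end{lemma}

\begin{proof}
Average $\xi_V$ over each of $\ell$ groups of $q$ observations. Let $\xi$ be the first average that has more than half of the averages within distance $2r/3$, and $\xi=0$ if there is none. By \eqref{eq:xi}, each average is farther than $r/3$ from $P_Vf$ with probability at most $1/8$. By Hoeffding's inequality, more than half of them are within $r/3$, except with probability $e^{-9\ell/32}$. In that case a suitable average exists, and $\Vert\xi-P_Vf\Vert\le r$ because two majorities intersect.

The set $\Gamma$ is closed and convex, so $f\in\Gamma$ gives $\Vert w'-f\Vert^2\le\Vert w-f\Vert^2-\Vert w-w'\Vert^2$. Moreover $\Vert P_V(w'-f)\Vert\le2r$, whence $\Vert w-w'\Vert\ge\Vert P_V(w-f)\Vert-2r$.
\end{proof}

To apply this lemma to a data-dependent subspace, some observations must be hidden from the estimators. We use a stratified form of the shuffling bound of \cite{AGSV,AGHSV}. For a density $g$, let $\chi^2(g,f)=\int g^2/f-1\in[0,\infty]$.

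\begin{lemma}\label{lem:decoy}
In an independent sample from $f$, fix $m$ disjoint sets of $h$ indices. Choose one index uniformly in each set and replace the corresponding observation by a draw from $g$, all independently. This changes the law of the sample by at most $(m\chi^2(g,f)/h)^{1/2}$ in total variation.
\end{lemma}

\begin{proof}
We may assume $y=m\chi^2(g,f)/h\le1$. The likelihood ratio is a product of $m$ independent averages of $h$ copies of $(g/f)(X_1)$. Its variance is $(1+\chi^2(g,f)/h)^m-1\le e^y-1\le2y$. The total variation distance is at most half the square root of this variance.
\end{proof}

\section{The average estimator}\label{sec:av}

Consider first a fixed density $g\in L^2$, a sample $Z=(Z_1,\dots,Z_N)$ from $f$ with $N\ge100$, and any measurable map $z\mapsto V(z)$ to subspaces of dimension at most $k$. Let $\ell=\lceil16\log N\rceil$ and let $J$ be the largest integer with $\ell2^J\le N$. For each level $j=0,\dots,J$, set
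$$m=\ell2^j,\qquad r_j^2=72bk2^{-j},\qquad H=\lfloor N/m\rfloor,$$
and proceed as follows.

\begin{enumerate}
\item Arrange the first $mH$ indices in $m$ rows of length $H$ and permute each row uniformly and independently. Call $B_1,\dots,B_H$ the resulting columns. Draw independent decoys $Y_1,\dots,Y_N$ from $g$, and draw a horizon $T$ uniformly in $\{0,\dots,\lceil H/2\rceil-1\}$.
\item For $0\le s\le T$, let $Z^{s,T}$ be the sample in which $Y_i$ replaces $Z_i$ for all $i\in B_{s+1}\cup\dots\cup B_T$. Thus $Z^{T,T}=Z$.
\item Start from $w_0=g$. For $s=0,\dots,T-1$, build the cylinder of Lemma~\ref{lem:cyl}, with $q=2^j$, for the subspace $V(Z^{s,T})$ and the hidden observations $(Z_i)_{i\in B_{s+1}}$. Let $w_{s+1}$ be the projection of $w_s$ on this cylinder. Finally, set $u_j=P_{V(Z)}w_T$.
\end{enumerate}

Step 3 is a relaxation method in the sense of \cite{MS}. The levels are combined by Lepski's rule \cite{Lep}: let $\hat\jmath$ be the largest $j$ such that $\Vert u_j-u_i\Vert\le6r_i$ for all $i\le j$. The output $u$ is the projection of $u_{\hat\jmath}$ on the centered ball of radius $\sqrt b$ in $V(Z)$. This ball contains $P_{V(Z)}f$, so the last projection cannot increase the error, and $\Vert u-P_{V(Z)}f\Vert^2\le4b$.

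\begin{proposition}\label{prop:core}
Let $D=\Vert g-f\Vert^2$ and $\varepsilon=(\chi^2(g,f)/N)^{1/2}+1/N$. There is an absolute constant $C$ such that, for all $t>0$,
$$\P\big(\Vert u-P_{V(Z)}f\Vert^2>t\big)\le C\,\frac{bkD\varepsilon\log N}{t^2}+N^{-3}.$$
\end{proposition}

\begin{proof}
Given the columns and the horizon, $Z^{s,T}$ is independent of $(Z_i)_{i\in B_{s+1}}$. Each cylinder thus misses $f$ with probability at most $N^{-4}$. At most $2N/\ell\le N$ cylinders are built over all levels, so the event $\Omega$ that they all contain $f$ has probability at least $1-N^{-3}$.

Fix a level $j$. Run steps 2 and 3 on a sample $z$ with a deterministic horizon $T$, and define
$$F_T(z)=\Vert w_T-f\Vert^2,\qquad G_T(z)=\big(\Vert P_{V(z)}(w_T-f)\Vert-2r_j\big)_+^2$$
if the $T$ cylinders contain $f$, and $F_T(z)=G_T(z)=0$ otherwise. Besides $z$, these quantities only involve $B_1,\dots,B_T$ and the decoys indexed by these columns. By \eqref{eq:fejer}, $0\le G_T\le F_T\le D$.

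Let $T<T_0:=\lceil H/2\rceil$ and $Z'=Z^{T,T+1}$. The first $T$ steps of the run on $Z$ with horizon $T+1$ coincide with the run on $Z'$ with horizon $T$, and its last step uses the subspace $V(Z')$. Hence
\begin{equation}\label{eq:shift}
F_{T+1}(Z)\le F_T(Z')-G_T(Z').
\end{equation}
Indeed, this is \eqref{eq:fejer} if all $T+1$ cylinders contain $f$, and the left side is zero otherwise.

Condition on $B_1,\dots,B_T$ and their decoys. Then $Z'$ is obtained from $Z$ by placing one decoy in each row, uniformly among the $H-T\ge N/(4m)$ remaining positions. By Lemma~\ref{lem:decoy}, the conditional laws of $Z$ and $Z'$ are within $2m(\chi^2(g,f)/N)^{1/2}$ in total variation. Since $F_T-G_T$ takes values in $[0,D]$, \eqref{eq:shift} yields
$$\E G_T(Z)\le\E F_T(Z)-\E F_{T+1}(Z)+2mD\big(\chi^2(g,f)/N\big)^{1/2}.$$
We average over $T<T_0$. The sum telescopes, with $F_0=D$ and $1/T_0\le4m/N$, so the random horizon satisfies $\E G_T(Z)\le4mD\varepsilon$. Writing $v=P_{V(Z)}f$, Markov's inequality gives
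\begin{equation}\label{eq:level}
\P\big(\Omega,\ \Vert u_j-v\Vert>3r_j\big)\le\frac{4mD\varepsilon}{r_j^2}=\frac{4^j\ell D\varepsilon}{18bk}.
\end{equation}

On $\Omega$ we have $\Vert u-v\Vert^2\le\min(D,4b)$, so only $t<\min(D,4b)$ needs attention. If $t<81r_J^2$, then $t\le Cbk\ell/N$, and the announced bound exceeds one because $D\varepsilon\ge t/N$. Otherwise, let $j$ be the first level with $81r_j^2\le t$. Since $t<4b$, we have $j\ge1$, and so $2^j\le Cbk/t$. If $\Vert u_i-v\Vert\le3r_i$ for all $i\le j$, then $\hat\jmath\ge j$ and
$$\Vert u-v\Vert\le\Vert u_{\hat\jmath}-u_j\Vert+\Vert u_j-v\Vert\le9r_j\le\sqrt t .$$
Summing \eqref{eq:level} over the levels $i\le j$ completes the proof.
\end{proof}

We return to the averaging problem. Let $g\in L^2$ be a pilot density computed from the first $\lfloor n/2\rfloor$ observations. Keep these observations fixed, and apply the procedure to the other $N=\lceil n/2\rceil$, with $V$ as in Section~\ref{sec:facts}. The average estimator is $\hat f_{AV}=P_{\mathcal A}u$. In other words, it is the estimator of \cite{CLR} with
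$$\widehat\Sigma_{ij}=\langle\hat f_i-u,\hat f_j-u\rangle .$$
It combines the initial estimators computed from all $n$ genuine observations. Denote its excess error by $\ex=\ISE(\hat f_{AV})-\ISE(\hat f^*)\ge0$.

\begin{theorem}\label{th:main}
Let $n\ge200$ and $\eta=\Vert g-f\Vert^2\big\{(\chi^2(g,f)/n)^{1/2}+1/n\big\}$. There is an absolute constant $C$ such that, for any initial estimators, any density $f\le b$ and any $t>0$,
\begin{align*}
\P(\ex>t)&\le Cbk\log n\ \E\eta/t^2+Cn^{-3},\\
\E\,\ex&\le C(bk\log n)^{1/2}\,\E\sqrt\eta+Cbn^{-3},\\
\E\,\ex^2&\le Cbk(\log n)^2\,\E\eta+Cb^2n^{-3}.
\end{align*}
\end{theorem}

\begin{proof}
By \eqref{eq:excess}, $\ex=\Vert u-P_Vf\Vert^2\le4b$. Given the first half of the sample, Proposition~\ref{prop:core} bounds the probability of $\{\ex>t\}$ by $\min(1,Cbk\eta\log n/t^2)+8n^{-3}$. This proves the first inequality. Integrating over $t\in[0,4b]$ gives the second. For the third, integrate against $2t\,dt$, bounding the probability by one for $t\le bn^{-3/2}$.
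\end{proof}

The pilot can be built from the initial estimators themselves. This gives asymptotic efficiency without any smoothness assumption.

\begin{corollary}\label{cor:eff}
Let $f$ be a density on $[0,1]^d$ with $a\le f\le b$, for known $a>0$ and $b$. For each $n$, consider $k_n$ arbitrary estimators, with $k_n$ nondecreasing, and let $R_n=\E\ISE(\hat f^*)$. If $R_{\lfloor n/4\rfloor}=O(R_n)$ and $k_n\log n=o(\sqrt{nR_n})$, then, with the pilot described in the proof,
$$\E\ISE(\hat f_{AV})=R_n\big(1+o(1)\big).$$
If also $R_n=O_p(\ISE(\hat f^*))$, then $\ISE(\hat f_{AV})=\ISE(\hat f^*)(1+o_p(1))$.
\end{corollary}

\begin{proof}
We follow the linear aggregation scheme of \cite{RT}. Let $\mathcal A'$ and $V'$ be the spaces obtained from the first $n'=\lfloor n/4\rfloor$ observations, and let $\xi$ be the mean of $\xi_{V'}$ over the next $n'$. Let $g$ be the projection of $P_{\mathcal A'}\xi$ on the closed convex set of densities on $[0,1]^d$ with values in $[a,b]$. By \eqref{eq:excess} and \eqref{eq:xi},
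$$\E\Vert g-f\Vert^2\le R_{n'}+bk_n/n'=O(R_n).$$
As $\chi^2(g,f)\le\Vert g-f\Vert^2/a$, Jensen's inequality gives $\E\sqrt\eta=O(R_n^{3/4}n^{-1/4})$. Theorem~\ref{th:main} then shows that $\E\,\ex=o(R_n)$, and both claims follow.
\end{proof}

\begin{remark}
The same bounds hold for constrained weights, for instance nonnegative ones. Let $\hat f$ and $\hat f^\circ$ be the projections of $u$ and $f$ on a closed convex subset of $\mathcal A$. Then
$$\ISE(\hat f)-\ISE(\hat f^\circ)\le2\langle\hat f-\hat f^\circ,u-f\rangle-\Vert\hat f-\hat f^\circ\Vert^2\le\Vert u-P_Vf\Vert^2=\ex .$$
\end{remark}

On the real line, the tails of $f$ can make $\chi^2(g,f)$ large. The remedy is to use decoys only where the density is not small. This covers the densities considered in \cite{CLR}, provided they have a moment of some positive order.

\begin{proposition}\label{prop:line}
Fix $B,\theta>0$ and let $\gamma=\theta/(50+50\theta)$. There is an average estimator such that, for any $k$ initial estimators,
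$$\E\,\ex\le C(B,\theta)\sqrt k\,n^{-4/5-\gamma}$$
for all twice continuously differentiable densities on $\mathbb R$ for which $\Vert f\Vert_\infty$, $\Vert f''\Vert_\infty$, $\Vert f''\Vert$ and $\int|x|^\theta f$ are at most $B$.
\end{proposition}

\begin{proof}
Constants depend on $B$ and $\theta$, and $n$ may be taken large. Put $\tau=n^{-1/40}$ and $\alpha=\tau^{\theta/(1+\theta)}$. From the first half of the sample, compute Gaussian kernel estimators $p$ and $\tilde p$ with bandwidths $h=n^{-1/5}$ and $\tilde h=(\alpha/n)^{1/5}$. Let $S=\{p\ge2\tau\}$ and let $g$ be the density proportional to $p\mathbf 1_S$.

Apply the procedure, with $b=2B$ and the subspace $V'=\mathbf 1_SV$, to those observations of the second half that fall in $S$. Let $\hat\pi$ be their proportion and $u$ the output, with $u=0$ if there are fewer than $100$ of them. Set $w=\hat\pi u+\tilde p\mathbf 1_{S^c}$. Project $P_Vw$ on the ball of radius $\sqrt B$, then on $\mathcal A$. The resulting estimator has $\ex\le4B$.

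Write $\pi=\int_Sf$ and $f_S=f\mathbf 1_S/\pi$. Any $v$ supported in $S$ satisfies $\Vert P_Vv\Vert\le\Vert P_{V'}v\Vert$, so
\begin{equation}\label{eq:three}
\sqrt\ex\le\Vert u-P_{V'}f_S\Vert+|\hat\pi-\pi|\,\Vert f_S\Vert+\Vert(\tilde p-f)\mathbf 1_{S^c}\Vert .
\end{equation}
The inequality $\Vert v\Vert_\infty^2\le\Vert v\Vert\,\Vert v'\Vert$ gives $\E\Vert p-\E p\Vert_\infty=O(n^{-3/10})$, and the bias of $p$ is uniformly $O(h^2)$. By McDiarmid's inequality, $\Vert p-f\Vert_\infty\le\tau$ except with probability $e^{-cnh^2\tau^2}$. We restrict to this event. Then $\tau\le f\le3p/2$ on $S$, and $S^c\subset Q:=\{f\le3\tau\}$.

A density that is $O(\tau)$ on $Q$ and has a bounded moment of order $\theta$ gives mass $O(\alpha)$ to $Q$, as one sees by splitting at $|x|=\tau^{-1/(1+\theta)}$. Applied to $f$, this shows that $\pi\ge1/2$. Hence the second term of \eqref{eq:three} has mean square $O(1/n)$, and $\hat\pi\ge1/4$ except with exponentially small probability. Applied to the convolution of $f$ with the normalized square of the kernel, it bounds the variance of $\tilde p$ integrated over $Q$ by $C\alpha/(n\tilde h)$. Therefore
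$$\E\Vert(\tilde p-f)\mathbf 1_Q\Vert^2\le C\big(\tilde h^4+\alpha/(n\tilde h)\big)=O(n^{-4/5-\gamma}).$$

For the first term, condition on the first half, on the set of indices falling in $S$ and on the observations outside $S$. The remaining observations are independent with density $f_S\le2B$. Since $S$ has measure at most $1/(2\tau)$ and $\int_Sp\ge1/3$, we have $D=\Vert g-f_S\Vert^2\le C\Vert p-f\Vert^2/\tau$. Also $\chi^2(g,f_S)\le D/\tau$ and $\E\Vert p-f\Vert^2=O(n^{-4/5})$. Integrating Proposition~\ref{prop:core} bounds the mean square of the first term by $C(k\log n)^{1/2}\tau^{-1}n^{-17/20}$. This is $O(\sqrt k\,n^{-4/5-\gamma})$ because $\gamma<1/40$.
\end{proof}

If a guarantee is only required on average over the sample size, decoys are unnecessary, and the classical analysis of online gradient descent \cite{CLW} applies. Suppose $k$ estimators are given for each sample size $s$, with spaces $\mathcal A_s$ and $V_s$ and oracle $\hat f^*_s$.

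\begin{proposition}\label{prop:window}
Let $g$ be computed from $X_1,\dots,X_n$, with $\E\Vert g-f\Vert^2\le\rho\le b$ for a known $\rho>0$. For any integer $W\ge1$, there are average estimators whose excess errors satisfy
$$\frac1W\sum_{s=n}^{n+W-1}\E\,\ex_s\le\min\big\{\rho,\ 2(bk\rho/W)^{1/2}\big\}.$$
\end{proposition}

\begin{proof}
The estimators $P_{\mathcal A_s}g$ achieve the bound $\rho$. For the other bound, use $P_{\mathcal A_s}w_s$, where $w_n=g$ and
$$w_{s+1}=w_s+\omega\big(\xi_{V_s}(X_{s+1})-P_{V_s}w_s\big),\qquad\omega=\big(\rho/(bkW)\big)^{1/2}\le1 .$$
By \eqref{eq:excess} and \eqref{eq:xi}, $\E\Vert w_{s+1}-f\Vert^2\le\E\Vert w_s-f\Vert^2-\omega\E\,\ex_s+\omega^2bk$. It remains to sum over $s$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Let $\mathcal F_0$ be the set of densities on $[0,1]$ with values in $[1/2,3/2]$. For $\beta>0$, let $\mathcal F_\beta$ consist of those whose derivative of order $\lceil\beta\rceil-1$ is H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant one. The minimax risk over $\mathcal F_\beta$ is of order $\rho_n=n^{-2\beta/(2\beta+1)}$, see \cite{Tsy}. In this section, $c$ and $C$ are positive constants depending only on $\beta$, and $n\ge C$.

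\begin{theorem}\label{th:lower}
Let $\beta\ge0$ and $k\ge2$.

(i) There are $k$ estimators such that, for any data-driven weights,
$$\sup_{f\in\mathcal F_\beta}\P(\ex>c\rho_n)\ge c(n\rho_n)^{-1/2}.$$

(ii) For $1\le W\le n$, there are $k$ estimators for each sample size such that any estimators $\tilde f_s$, whether averages or not, satisfy
$$\sup_{f\in\mathcal F_\beta}\frac1W\sum_{s=n}^{n+W-1}\E\big[\ISE(\tilde f_s)-\ISE(\hat f^*_s)\big]\ge c\min\Big\{\rho_n,\Big(\frac{k\rho_n^2}n\Big)^{1/3},\Big(\frac{k\rho_n}W\Big)^{1/2}\Big\}.$$
\end{theorem}

\begin{proof}
We use Shannon's random codes \cite{Sha}, with a size at which the data are just about to identify the true word.

\medskip\noindent\emph{The densities.} Let $\psi\ne0$ be smooth and supported in $(0,1)$, with $|\psi|\le1$ and $\psi(1-x)=-\psi(x)$. Put $\delta^2=\kappa\rho_n$ and $M=n\delta^2$. Given an integer $1\le L\le M$, put $\mu=M/L$ and $\nu=\lceil600\mu\rceil$. Divide $[0,1]$ into $L$ blocks of $\nu$ equal cells each, and consider the densities
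$$f(x)=1+\delta\sum_{i=1}^{L\nu}\sigma_i\,\psi(L\nu x-i+1),\qquad\sigma_i=\pm1 .$$
For $\kappa\le1/601$ we have $L\nu\le n\rho_n$, so $\delta\le\sqrt\kappa(L\nu)^{-\beta}$. These densities thus belong to $\mathcal F_\beta$ for a small enough constant $\kappa$. Each block has probability $1/L$ and is described by a word $\sigma\in\{-1,1\}^\nu$.

Consider one block, containing $q$ observations $z$. Let $\Lambda(\sigma)$ be their likelihood under $\sigma$, divided by its average over all words. Under $\sigma$, the mean $I(q)$ of $\log\Lambda(\sigma)$ does not depend on $\sigma$, by reflection of the cells. Adding an observation changes $\log\Lambda(\sigma)$ by the logarithm of the ratio of the true density to the predictive density. After rescaling the block, both have values in $[1-\delta,1+\delta]$. The change is therefore at most $4\delta$ in absolute value, and its mean, a Kullback--Leibler divergence, lies in $[0,8\delta^2]$. With the Efron--Stein inequality, we obtain
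$$I(0)=0,\qquad0\le I(q+1)-I(q)\le8\delta^2,\qquad\operatorname{Var}\log\Lambda(\sigma)\le16q\delta^2 .$$

Fix a sample size $s\in[n,n+W)$. Call the block typical if $|q-s/L|\le2\sqrt{s/L}$, which has probability at least $3/4$. In that case $q\le5n/L$ and $|q-\lfloor n/L\rfloor|\le W/L+4\sqrt{n/L}$. Set
$$I_0=I(\lfloor n/L\rfloor)\le8\mu,\qquad\Delta=52\sqrt\mu+8\delta^2W/L\le60\mu .$$
For a typical count $q$, Chebyshev's inequality gives, under $\sigma$,
\begin{equation}\label{eq:info}
\P\big(|\log\Lambda(\sigma)-I_0|\le\Delta\big)\ge15/16 .
\end{equation}

\medskip\noindent\emph{The prior.} Independently in each block, draw $U$ uniformly in $[I_0-\Delta,I_0+\Delta+1]$, let $K=\lceil e^U\rceil$, and draw a code of $K+1$ independent uniform words $\sigma^0,\dots,\sigma^K$. The true word is chosen uniformly in the code. This construction does not depend on $s$. Posterior laws are taken given the data and the codes. Call a block undecided if some word of its code has posterior weight in $[1/1409,4/5]$ and has scalar product at most $\nu/2$ with all the other words.

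We claim that, given a typical count, a block is undecided with probability at least $c/\Delta$. By symmetry, assume that $\sigma^0$ is the true word, and write $\Lambda_j=\Lambda(\sigma^j)$. Given $z$ alone, $\sigma^0$ has density $\Lambda$ with respect to the uniform law. Let $\operatorname{med}(z)$ be a median of $\Lambda_0$ given $z$. As $\P(\Lambda_0<1/8)\le1/8$, it follows from \eqref{eq:info} that, with probability at least $1/4$,
$$\Lambda_0\ge\max\{\operatorname{med}(z),1/8\}\qquad\text{and}\qquad|\log\Lambda_0-I_0|\le\Delta .$$
Given such a pair $(\sigma^0,z)$, we have $0\le U-\log\Lambda_0\le1$ with probability $1/(2\Delta+1)$, and then $\Lambda_0\le K\le11\Lambda_0$.

Condition on such a triple $(\sigma^0,z,U)$. The variables $\Lambda_1,\dots,\Lambda_K$ are independent with mean one. Their truncations $\Lambda_j\mathbf 1\{\Lambda_j\le K\}$ have second moment at most $K$, and mean at least $1/2$ because $K\ge\operatorname{med}(z)$. By the Paley--Zygmund inequality, $\sum_{j\ge1}\Lambda_j\ge K/4$ with probability at least $1/32$. By Markov's inequality, this sum exceeds $128K$ with probability at most $1/128$. By Hoeffding's inequality, some $\sigma^j$ has scalar product above $\nu/2$ with $\sigma^0$ with probability at most
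$$Ke^{-\nu/8}\le2e^{68\mu+1-75\mu}\le1/128 .$$
Thus, with conditional probability at least $1/64$, all these scalar products are at most $\nu/2$ and $\sum_{j\ge1}\Lambda_j/\Lambda_0\in[1/4,1408]$. This proves the claim.

\medskip\noindent\emph{The estimators.} In an undecided block, take the first word that satisfies the definition. Let $e$ be the corresponding signed sum of bumps, normalized in $L^2$. The value of $\langle e,f\rangle$ under this word exceeds its value under any other word of the code by at least $\delta\Vert\psi\Vert/(2\sqrt L)$. Hence, for every real $x$,
\begin{equation}\label{eq:tie}
|\langle e,f\rangle-x|\ge\frac{\delta\Vert\psi\Vert}{4\sqrt L}\quad\text{with posterior probability at least }1/1409 .
\end{equation}
Let $\bar f$ be the posterior mean of $f$. The initial estimators are $\bar f$ and the functions $\bar f+e$ for the first $k-1$ undecided blocks. If there are fewer such blocks, $\bar f$ is repeated.

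For (i), take $L=W=1$, so that $\Delta\le60\sqrt M$. With probability at least $c/\sqrt M$, the single block is undecided. In that case any average $\hat f$ has excess $\langle e,\hat f-f\rangle^2$, which by \eqref{eq:tie} exceeds $c\rho_n$ with posterior probability at least $1/1409$. Fixing a code for which the probability of being undecided is at least its mean proves (i).

For (ii), note that $\ISE(\hat f^*_s)=\Vert f-\bar f\Vert^2-\Vert P_V(f-\bar f)\Vert^2$, and that $\bar f$ minimizes the Bayes risk. The Bayes excess of any estimator is thus at least $\E\Vert P_V(f-\bar f)\Vert^2$. By \eqref{eq:tie}, each undecided block used in $V$ contributes at least $c\delta^2/L$. With probability at least $1/2$, half of the blocks or more are typical. Given the counts, the blocks are independent, so the number of undecided ones then dominates a binomial variable with parameters $\lceil L/2\rceil$ and $c/\Delta$. Consequently
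\begin{equation}\label{eq:bayes}
\E\Vert P_V(f-\bar f)\Vert^2\ge c\,\delta^2\min(1/\Delta,\,k/L).
\end{equation}

Let $L_0=\max\{(k^2M)^{1/3},(k\delta^2W)^{1/2}\}$. If $L_0\le\lfloor M\rfloor$, choose $L=\lceil L_0\rceil$. Then $\Delta\le60L/k$, and \eqref{eq:bayes} is at least $c\delta^2k/L_0$, as required. Otherwise $k\ge M/4$, and the choice $L=\lfloor M\rfloor$ gives $\Delta\le120$ and the bound $c\delta^2$. Finally, average \eqref{eq:bayes} over $s$ and fix codes that achieve at least the mean.
\end{proof}

Define the minimax value of a criterion as the supremum over the $k$ initial estimators, of the infimum over data-driven weights, of its supremum over $\mathcal F_\beta$.

\begin{corollary}\label{cor:sharp}
Let $\beta\ge0$ and $k\ge2$.
\begin{enumerate}
\item The minimax value of $(\E\,\ex^2)^{1/2}$ lies between $c\rho_n^{3/4}n^{-1/4}$ and $C\sqrt k\,(\log n)\,\rho_n^{3/4}n^{-1/4}$.
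\item The minimax value of $\P(\ex>c\rho_n)$ lies between $c(n\rho_n)^{-1/2}$ and $Ck(\log n)(n\rho_n)^{-1/2}$.
\item The minimax value of $n^{-1}\sum_{s=n}^{2n-1}\E\,\ex_s$ is of exact order $\min\{\rho_n,(k\rho_n/n)^{1/2}\}$. It is $o(\rho_n)$ if and only if $k=o(n\rho_n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\beta=0$, take $g=1$. For $\beta>0$, take the projection estimator on piecewise polynomials of degree less than $\beta$ over $\lceil n\rho_n\rceil$ equal intervals, and project it on $\mathcal F_0$. Before this last projection, the squared bias is $O(\rho_n)$ and the stochastic part is an average of at least $\lfloor n/2\rfloor$ independent centered functions of squared norm $O(n\rho_n)$. Hence $\E\Vert g-f\Vert^4=O(\rho_n^2)$ and $\E\eta=O(\rho_n^{3/2}n^{-1/2})$. The upper bounds follow from Theorem~\ref{th:main} and Proposition~\ref{prop:window}, and the lower bounds from Theorem~\ref{th:lower}.
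\end{proof}

When the initial estimators are independent of the sample used for the weights, the excess is $O(k/n)$, see \cite{RT}. Corollary~\ref{cor:sharp} measures the cost of giving up this independence.

\begin{remark}
One question is left open. At a single sample size, our bounds on the minimax value of the mean $\E\,\ex$ do not match. They are $c(k\rho_n^2/n)^{1/3}$ and $C(k\log n)^{1/2}\rho_n^{3/4}n^{-1/4}$, both truncated at $\rho_n$. The lower bound already shows that, for $k=o(n\rho_n)$, a prescribed sample size is strictly harder than an average one.
\end{remark}

Finally, some condition beyond $f\le b$ is needed at a prescribed sample size, so the term $\chi^2(g,f)$ in Theorem~\ref{th:main} cannot be replaced by $\Vert g-f\Vert^2$. The obstruction is of the same nature as in \cite{GNSW}.

\begin{proposition}
For every $n$, there are two estimators such that, for any data-driven weights, $\E\,\ex\ge1/(4e)$ for some density $f\le2$ on $[0,1]$.
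\end{proposition}

\begin{proof}
Let $\phi_1,\dots,\phi_{2^n}$ be Rademacher functions, $f_0=1$ and $f_i=1+\phi_i$. Let $\Omega_i$ be the event that $i$ is the only index such that $\phi_i=1$ at all the observations. Take $\hat f_1=1$, and $\hat f_2=f_i$ on $\Omega_i$, with $\hat f_2=1$ elsewhere. We have $\P_{f_i}(\Omega_i)=(1-2^{-n})^{2^n-1}\ge1/e$, and $\P_{f_0}=2^{-n}\P_{f_i}$ on $\Omega_i$. On this event the oracle has zero error under both $f_0$ and $f_i$, while any $\hat f$ satisfies $\Vert\hat f-f_0\Vert^2+\Vert\hat f-f_i\Vert^2\ge1/2$. Therefore $\E_{f_0}\ex+2^{-n}\sum_i\E_{f_i}\ex\ge1/(2e)$.
\end{proof}

\end{document}
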